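# Convex Records Determine the Minimax Rate and the Detection Threshold in Softmax-Contaminated Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the softmax-contaminated mixture of experts (MoE), a gate routes each input to a frozen pre-trained model or to a trainable prompt. Existing theory keeps the gating parameters in a compact set, which excludes prompts that serve only a small part of the input space. We remove this restriction and determine the statistical cost of doing so. The cost depends on the shape of the input domain. Let the domain be any convex body, and let $R_n$ be the expected number of points, among $n$ uniform draws, that fall outside the convex hull of their predecessors. For analytic experts and under a tail condition, the minimax squared Hellinger risk has exact order $(\log R_n)/n$, and the maximum likelihood estimator attains it. When no prompt is present, the maximal log-likelihood ratio is $(1+o_P(1))\log R_n$. The sharp threshold for detecting a prompt, in Kullback–Leibler divergence, is $(\log R_n)/n$. In dimension $d\ge2$, the quantity $\log R_n$ is asymptotic to $d\log\log n$ on a polytope and to $\frac{d-1}{d+1}\log n$ on a ball. These results hold whether or not the prompt is distinguishable from the pre-trained model.

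## 1 Introduction

A mixture of experts [7] combines several models through input-dependent weights. In the contaminated version, one expert is a frozen pre-trained model and the other is a prompt trained for a downstream task. Yan, Nguyen, Le, Akbarian, Ho and Rinaldo [1] analyzed this model with a softmax gate. They bounded the Hellinger risk of the maximum likelihood estimator (MLE) by $\sqrt{\log(n)/n}$ and derived parameter estimation rates from this bound.

That analysis and its extension to classification [3] assume bounded inputs and a compact parameter space. The weight of the prompt is then bounded below at every input. A main purpose of a gate, however, is to use the prompt on a few inputs and leave the pre-trained model in charge elsewhere. This leads to the following question.

*What does it cost to let the gate decide freely where, and how rarely, the prompt is used?*

A linear gate can concentrate its weight near any cap of the input domain, that is, near its intersection with a half-space. The learner must therefore search over caps of all sizes. A ball has many more essentially different caps than a cube, and we show that the number of such caps is exactly what the learner pays for. It is measured by the expected number $R_n$ of convex records (Definition 1). Our contributions are as follows.

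*(i) The exact minimax rate.* In Section 3.1, we prove that the minimax squared Hellinger risk is of order $(\log R_n)/n$ on every convex body, and that the MLE attains it. The upper bound needs no condition on the noise density of the pre-trained model and no identifiability condition. In the distinguishable setting, the same rate is optimal for estimating the gate.

*(ii) The likelihood gained by an unnecessary prompt.* In Section 3.2, we show that fitting a prompt to data from the pre-trained model raises the log-likelihood by $(1+o_P(1))\log R_n$. The leading constant does not depend on the expert architecture or on its number of parameters.

*(iii) A sharp detection threshold.* The likelihood ratio test detects all prompts at Kullback–Leibler divergence at least $(1+\varepsilon)(\log R_n)/n$ from the pre-trained model. No test does so when $1+\varepsilon$ is replaced by $1-\varepsilon$.

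Table 1 summarizes the results. Proofs are given in the appendices.

**Table 1.** The cost of an unconstrained gate in fixed dimension $d$.

| Input domain | Minimax squared Hellinger risk | Null log-likelihood ratio, and detection threshold for $n\,\mathrm{KL}$ |
|---|---|---|
| Any convex body | $\asymp(\log R_n)/n$ | $\sim\log R_n$ |
| Polytope | $\asymp(\log\log n)/n$ | $\sim d\log\log n$ |
| Smooth, positively curved, $d\ge2$ | $\asymp(\log n)/n$ | $\sim\frac{d-1}{d+1}\log n$ |

**Notation.** We write $|A|$ for volume, $\sigma(a)=1/(1+e^{-a})$ for the sigmoid, and $f(\cdot|\mu,\nu)$ for the Gaussian density with mean $\mu$ and variance $\nu$. Positive constants $c,C$ may change between occurrences. They depend on the model, but not on $n$ or on the parameter values, and the same holds for $\lesssim$ and $\asymp$. For conditional densities $p,p'$, put
$$H_x^2(p,p')=\int\big(\sqrt{p(z|x)}-\sqrt{p'(z|x)}\big)^2dz,\qquad H^2(p,p')=\mathbb E_X\big[H_X^2(p,p')\big].$$
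The divergence $\mathrm{KL}(p\|p')$ is likewise averaged over $X$.

## 2 Preliminaries

We set up the problem and review related work in Section 2.1. Section 2.2 introduces convex records and three structural properties of the model.

### 2.1 Problem Setup

**Problem setting.** We observe i.i.d. pairs $(X_i,Y_i)\in\mathcal X\times\mathbb R$ for $1\le i\le n$, where $n\ge3$. The set $\mathcal X\subset\mathbb R^d$ is a convex body, and the density of $X$ is bounded above and below by positive constants on $\mathcal X$. After rescaling, $|\mathcal X|=1$.

The pre-trained model has the known conditional density $\varphi(y-h_0(x))$, where $\varphi$ is an arbitrary probability density. If $\varphi$ is Gaussian, we take it to be $f(\cdot|0,\nu_0)$. The prompt is $f(y|h(x,\eta),\nu)$, with $\theta=(\eta,\nu)$ in a compact set $\Theta\subset\mathbb R^q\times(0,\infty)$. Throughout, we assume that
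$$m(x,\eta):=h(x,\eta)-h_0(x)$$
is real-analytic in a neighborhood of every $(x,\eta)$ with $x\in\mathcal X$ and $(\eta,\nu)\in\Theta$. This covers linear experts and tanh, sigmoid or GELU networks of any depth, with or without biases.

We work with the residual $Z=Y-h_0(X)$ and write $f_\theta(z|x)=f(z|m(x,\eta),\nu)$. The model of [1] becomes
$$p_G(z|x)=(1-w(x))\,\varphi(z)+w(x)\,f_\theta(z|x),\qquad w(x)=\sigma(\beta^\top x+\tau).$$
We let $G=(\beta,\tau,\theta)$ range over
$$\Xi=\mathbb R^d\times\mathbb R\times\Theta,$$
so the gate is unconstrained. We denote by $p_0(z|x)=\varphi(z)$ the pre-trained model alone, which corresponds to $w\equiv0$.

The lower bounds and the detection results use two more conditions. Let $\bar f(z)=\sup_{x,\theta}f_\theta(z|x)$.

- **(T)** $\int\bar f^2/\varphi<\infty$.
- **(N)** Some $\theta_1\in\Theta$ satisfies $f_{\theta_1}(\cdot|x)\ne\varphi$ for every $x\in\mathcal X$.

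Both hold if $\varphi$ is a Laplace, logistic or Student density. For Gaussian $\varphi$, condition (T) says that $\nu<2\nu_0$ on $\Theta$, and (N) holds as soon as $\Theta$ contains a point with $\nu\neq\nu_0$. In particular, the prompt may merge with the pre-trained model, as in the non-distinguishable setting of [1].

**Maximum likelihood estimation.** The supremum of the likelihood over $\Xi$ need not be attained. By the MLE $\widehat G_n$ we mean any measurable element of $\Xi$ whose log-likelihood is within $1$ of the supremum. The maximal log-likelihood ratio against the pre-trained model is
$$\Lambda_n=\sup_{G\in\Xi}\sum_{i=1}^n\log\frac{p_G(Z_i|X_i)}{\varphi(Z_i)}.$$

**Related work.** Contamination models without covariates were studied in [5, 6], and contaminated MoE with input-free weights in [2, 4]. The papers [2, 5, 6] allow the weight to vanish, but an input-free weight cannot concentrate on a region. The softmax analyses [1, 3] use compact gates, and their lower bounds do not resolve logarithmic factors. They do not require the analytic experts and convex domain assumed here.

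Unbounded parameters are known to make likelihood ratios diverge. The order is $\log\log n$ for Gaussian contamination with an unbounded location [8, 9], and for the maximal squared standardized partial sum [10], which is the prototype of our case $d=1$. Fukumizu [11] obtained lower bounds of order $\log n$ for neural networks with redundant units. Tests for a subgroup defined by a logistic gate or a hyperplane appear in [12, 13]. Likelihood ratios in logistic regression, uniformly over the design and the parameter, are studied in [14]. To our knowledge, no earlier work expresses a minimax rate or a detection threshold for a gated mixture through the boundary geometry of the input domain.

Several of our tools are established ones. Multiscale testing supplies the principle that a detection threshold is the logarithm of a number of nearly orthogonal alternatives [15, 16], and we use the truncated second moment method [17]. The cap coverings are those of Bárány and Larman [18]. Related constructions were applied to half-space range searching in [20]. Localized envelopes are used in [21], normalized mixture densities in [22], and convexity arguments for local Hellinger entropy in [23].

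**Challenges.** There are two main difficulties.

*1. Global entropy is too large.* It gives a factor $\log n$ on every domain. We need a local bound that is uniform over flat, steep and vanishing gates, so Taylor expansion on a compact parameter set is not available.

*2. Logarithmic losses change the answer.* On a polytope, $R_n$ is itself a power of $\log n$. To obtain the constant in (ii), the expert parameters must not contribute even one extra factor of $\log n$ to the count of alternatives.

### 2.2 Fundamental Properties of the Model with an Unconstrained Gate

**Definition 1 (Convex records).** For independent uniform points $U_1,U_2,\ldots$ in $\mathcal X$, let
$$R_n=\sum_{j=1}^n\mathbb P\big(U_j\notin\operatorname{conv}\{U_1,\ldots,U_{j-1}\}\big).$$

The $j$-th term is the expected volume missed by a random polytope. It is $\gtrsim j^{-1}(\log j)^{d-1}$ for every convex body, and it has this order for polytopes. It has order $j^{-2/(d+1)}$ for bodies with $C^3$ boundary and positive curvature [18]. Consequently,
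$$(\log n)^d\lesssim R_n\le n. \tag{1}$$
Moreover, $R_n\asymp(\log n)^d$ for polytopes, and $R_n\asymp n^{(d-1)/(d+1)}$ for smooth, positively curved bodies with $d\geq2$.

The first property bounds the local complexity of the model around every one of its members. Write $\mathcal B(p_*,\epsilon)=\{p_G:H(p_G,p_*)\le\epsilon\}$. Let $\mathcal H_B(r,\mathcal F)$ be the logarithm of the number of brackets of Hellinger size $r$ needed to cover $\mathcal F$.

**Proposition 1 (Local entropy).** *Let $p_*=p_{G_*}$ with $G_*\in\Xi$, or let $p_*=p_0$. For $\epsilon\ge n^{-1/2}$ and $0<r\le\epsilon$,*
$$\mathcal H_B\big(r,\mathcal B(p_*,\epsilon)\big)\le C\log(R_n\epsilon/r).$$
*The constant does not depend on $\varphi$.*

Around the pre-trained model we need a finer description. Let $P$ denote expectation under $p_0$, let $\|\cdot\|$ be the norm of $L^2(P)$, and put $g_G=p_G/\varphi-1$.

**Proposition 2 (Decomposition).** *Assume (T).*

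*(a) Uniformly on $\Xi$, we have $H^2(p_G,p_0)\asymp\mathrm{KL}(p_G\|p_0)\asymp\|g_G\|^2$. Under (N), these quantities are $\asymp\mathbb E_X[w^2]$ when $\theta=\theta_1$.*

*(b) The set $\Xi$ is a union of at most $CR_n$ cells. Each cell has a function $\Phi\geq0$ of one of two types:*

- *Type I: $|g_G|\le\|g_G\|\,\Phi$ on the cell, and $\|\Phi\|\le C$.*
- *Type II: $|g_G|\le\Phi$ on the cell, and $P\Phi\le C/n$.*

The last property shows that this count is essentially sharp.

**Proposition 3 (Nearly orthogonal gates).** *Assume (T) and (N), fix $\kappa\in(0,1)$, and put $t=\log R_n$. For large $n$ there are $N\ge ce^t/t^2$ gates $w_j$ with the following properties.*

*(a) The model $p_j$ with gate $w_j$ and prompt $\theta_1$ satisfies $n\,\mathrm{KL}(p_j\|p_0)=\kappa t$.*

*(b) For each $j$, all but at most $t^C$ indices $k$ satisfy $n\,\mathbb E_X[w_jw_k]\le C/t$.*

## 3 Convergence Analysis

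We treat estimation in Section 3.1 and detection in Section 3.2.

### 3.1 Estimation

**Theorem 1.** *There is a constant $C$, independent of $\varphi$, such that*
$$\sup_{G_*\in\Xi}\mathbb E_{G_*}\big[H^2(p_{\widehat G_n},p_{G_*})\big]\le C\,\frac{\log R_n}{n}.$$

On a polytope, this improves the factor $\log n$ in [1, Proposition 3] to $\log\log n$, although the gate is now unconstrained. The remaining factor cannot be removed on any domain.

**Theorem 2.** *Under (T) and (N), for all large $n$,*
$$\inf_{\bar p}\sup_{G\in\Xi}\mathbb E_G\big[H^2(\bar p,p_G)\big]\gtrsim\frac{\log R_n}{n},\qquad
\inf_{\bar w}\sup_{G\in\Xi}\mathbb E_G\,\mathbb E_X\big[(\bar w-w)^2\big]\gtrsim\frac{\log R_n}{n}.$$
*The infima are over all estimators of the conditional density and of the gate, respectively.*

Call $\varphi$ *distinguishable* if it is not a linear combination of two Gaussian densities and the first derivatives of one of them in its mean and variance. This is the form that [1, Definition 1] takes for the noise density. Laplace, logistic and Student densities satisfy it because their tails are heavier than Gaussian. Consider the loss
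$$\mathcal D(G,G_*)=\mathbb E_X\Big[(w-w_*)^2+w_*^2\big(|h(X,\eta)-h(X,\eta^*)|^2+|\nu-\nu^*|^2\big)\Big].$$

**Corollary 1.** *If $\varphi$ is distinguishable, then $\sup_{G_*\in\Xi}\mathbb E_{G_*}[\mathcal D(\widehat G_n,G_*)]\lesssim(\log R_n)/n$. If (T) also holds, this rate is minimax optimal.*

### 3.2 Detection

For the likelihood ratio, we can identify the leading constant.

**Theorem 3.** *Assume (T) and (N). If the data come from $p_0$, then*
$$\frac{\Lambda_n}{\log R_n}\longrightarrow1\qquad\text{in probability.}$$

The same quantity marks the limit of what any test can detect. For $a>0$, let
$$\Xi_n(a)=\{G\in\Xi:\ n\,\mathrm{KL}(p_G\|p_0)\ge a\log R_n\}.$$

**Theorem 4.** *Assume (T) and (N), and fix $\varepsilon\in(0,1)$.*

*(a) The test that rejects $p_0$ when $\Lambda_n>(1+\varepsilon/2)\log R_n$ has size tending to $0$. Its power tends to $1$ uniformly on $\Xi_n(1+\varepsilon)$.*

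*(b) For every sequence of tests, the size plus the largest type II error on $\Xi_n(1-\varepsilon)$ has limit inferior at least $1$.*

### 3.3 Practical Implications

*1. A specialized prompt can be detected from few routed examples.* For the fixed prompt $\theta_1$, Proposition 2 gives $\mathrm{KL}\asymp\mathbb E_X[w^2]$. A nearly hard gate that routes a fraction $\lambda$ of the inputs is therefore detected once $n\lambda\ge C\log R_n$. An input-free weight $\lambda$ requires $n\lambda\gtrsim\sqrt n$.

*2. Parameter counts give the wrong penalty for adding a prompt.* By Theorem 3, any bounded penalty accepts an unnecessary prompt with probability tending to one. To first order, the smallest penalty that avoids this is $\log R_n$. On a polytope, a penalty proportional to $\log n$ is far larger than necessary.

## 4 Conclusion

With an unconstrained gate, one geometric quantity governs the minimax risk, the null likelihood ratio and the detection threshold of the softmax-contaminated MoE. Two models with the same experts and the same number of parameters can have different minimax rates solely because their input domains have different shapes.

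Our results are for fixed dimension and analytic experts. They do not cover ReLU experts or unbounded inputs. These extensions remain open, as do the limiting distribution of $\Lambda_n$ after centering and the case of several prompts.

## Appendix A. Proofs of the Main Results

Since $G\mapsto p_G(z|x)$ is continuous, suprema over subsets of $\Xi$ reduce to countable suprema. We use three standard facts.

**(E1) Covering numbers.** Regard $\varphi(z)$ as an additional coordinate. The subgraphs of the functions $p_G$ are then preimages, under a fixed map, of a family definable in $\mathbb R_{\mathrm{an},\exp}$. By [25, 26], the class $\{p_G\}$ is VC-subgraph, with index bounded independently of $\varphi$. Monotone transformations, and addition of or multiplication by a fixed function, preserve this property [27, Lemma 2.6.18]. Any resulting class with envelope $F$ is covered by $(C\|F\|_2/\delta)^C$ balls of $L^2$-radius $\delta\le\|F\|_2$ centered in the class [27, Theorem 2.6.7]. This also holds for a $\sigma$-finite measure, as one sees by dividing by $F$ and weighting the measure by $F^2$.

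**(E2) Likelihood ratios** [28, Theorem 1]. There are universal constants $c_1,\ldots,c_4>0$ with the following property. If
$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\mathcal H_B(r/c_3,\mathcal F)^{1/2}\,dr\le c_4\sqrt n\,\epsilon^2,$$
then, for a sample from $p_*$,
$$\mathbb P\Big(\sup_{p\in\mathcal F,\ H(p,p_*)\ge\epsilon}\ \sum_i\log\frac{p}{p_*}(Z_i|X_i)\ge-c_1n\epsilon^2\Big)\le4e^{-c_2n\epsilon^2}.$$

**(E3) Bounded empirical processes** [29, Corollary 5.1], [30]. Let $\mathcal F$ be a class as in (E1), with envelope $F\le b$ and $\sup_{\psi\in\mathcal F}P\psi^2\le\varsigma^2\le PF^2$. Put $\mathsf S=\sup_\psi|\sum_i(\psi(X_i,Z_i)-P\psi)|$ and $\Gamma=\log(C\|F\|/\varsigma)$. Then
$$\mathbb E\mathsf S\le C\big(\sqrt{n\varsigma^2\Gamma}+b\Gamma\big),\qquad
\mathbb P(\mathsf S\ge\mathbb E\mathsf S+y)\le\exp\Big(-\frac{y}{4b}\log\Big(1+\frac{2by}{n\varsigma^2+4b\,\mathbb E\mathsf S}\Big)\Big).$$

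Throughout this appendix, $t=\log R_n$. By (1), $t\to\infty$.

### A.1 Proof of Theorem 1

By Proposition 1, the integral in (E2) for $\mathcal F=\mathcal B(p_*,2\epsilon)$ is at most $C\epsilon\sqrt t$. Hence (E2) applies whenever $n\epsilon^2\ge C_1t$, for a large constant $C_1$. Summing over the radii $2^j\epsilon$, $j\geq0$, gives
$$\mathbb P\Big(\sup_{H(p_G,p_*)\ge\epsilon}\ \sum_i\log\frac{p_G}{p_*}(Z_i|X_i)\ge-1\Big)\le Ce^{-cn\epsilon^2}\qquad\text{if }n\epsilon^2\ge C_1t. \tag{2}$$
This also holds for $p_*=p_0$. The log-likelihood ratio of the MLE against $p_*$ is at least $-1$. Thus (2) bounds the tail of $H(p_{\widehat G_n},p_*)$, and integrating the tail proves the theorem. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Apply Proposition 3 with $\kappa=1/4$. For large $n$, greedy selection gives at least $e^{t/2}$ gates such that every pair satisfies $n\,\mathbb E_X[w_jw_k]\le C/t$. By Proposition 2(a), $n\,\mathbb E_X[w_j^2]\asymp t$. Distinct selected gates therefore satisfy $\mathbb E_X(w_j-w_k)^2\ge ct/n$.

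By (N) and compactness, $\int|f_{\theta_1}(z|x)-\varphi(z)|\,dz\ge c$ for all $x$. Since $\int|p-p'|\,dz\le2H_x(p,p')$, we also get $H^2(p_j,p_k)\ge ct/n$.

Fano's inequality with reference measure $p_0$ shows that every rule for identifying the index has worst-case error probability at least
$$1-\frac{t/4+\log2}{t/2}\ge\frac13.$$
Rounding an estimator to the nearest selected density or gate proves both bounds. ∎

**Proof of Corollary 1.** Fix $x$ and write $\vartheta=(m(x,\eta),\nu)$, which ranges over a compact set. Write $f_\vartheta$ for the corresponding Gaussian density. Then
$$p_G-p_{G_*}=(w-w_*)(f_\vartheta-\varphi)+w_*(f_\vartheta-f_{\vartheta_*}).$$
As in [5], we claim that the $L^1(dz)$ norm of this function is at least $c(|w-w_*|+w_*|\vartheta-\vartheta_*|)$, uniformly over $w,w_*\in[0,1]$ and $\vartheta,\vartheta_*$.

Otherwise, divide by the quantity in parentheses and pass to a convergent subsequence. This gives $a(f_\vartheta-\varphi)+bQ=0$ with $|a|+b=1$. Here $Q$ is a nonzero difference quotient or directional derivative of the Gaussian family at $\vartheta$. Distinguishability forces $a=0$, so $Q=0$, which is a contradiction.

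Hence $\mathcal D\lesssim H^2$, and Theorem 1 gives the upper bound. A distinguishable $\varphi$ satisfies (N), so the second bound of Theorem 2 gives optimality. ∎

### A.3 Proof of Theorem 3

**Step 1: Upper bound.** Fix $\varepsilon\in(0,1/2)$. Constants below may depend on $\varepsilon$. By (2) and Proposition 2(a), it suffices to consider parameters with $n\|g_G\|^2\le Bt$, for a constant $B$. For each cell of Proposition 2(b), we show that the supremum over these parameters satisfies
$$\mathbb P\Big((1-\varepsilon)\sup_G\sum_i\log\big(1+g_G(X_i,Z_i)\big)>(1+3\varepsilon)t\Big)\le(Ct)^Ce^{-(1+\varepsilon)t}. \tag{3}$$
There are at most $Ce^t$ cells, so a union bound then gives $\Lambda_n\le(1+o_P(1))t$.

On a cell of type II, all likelihood ratios are bounded by $\prod_i(1+\Phi(X_i,Z_i))$. This product has expectation at most $e^C$, so Markov's inequality gives (3).

On a cell of type I, the functions $g=g_G$ have the envelope $\bar g=\sqrt{Bt/n}\,\Phi$, and $nP\bar g^2\le Ct$. Choose a constant $M$ so large that
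$$2nP[\bar g\mathbf 1_{\bar g>M}]\le2nP\bar g^2/M\le\varepsilon t.$$
Define
$$\psi_g=\log\big(1+(1-\varepsilon)g\big)\mathbf 1_{\bar g\le M},\qquad\chi=\log(1+\bar g)\mathbf 1_{\bar g>M}.$$
By concavity, $(1-\varepsilon)\log(1+g)\le\psi_g+\chi$. Condition (T) implies $\varphi>0$ almost everywhere, so $Pg=0$. Therefore
$$Pe^{\psi_g+\chi}\le1+2P[\bar g\mathbf 1_{\bar g>M}]\le1+\varepsilon t/n.$$
For each fixed $g$, Markov's inequality gives
$$\mathbb P\Big(\sum_i(\psi_g+\chi)(X_i,Z_i)>(1+2\varepsilon)t\Big)\le e^{-(1+\varepsilon)t}. \tag{4}$$

By (E1), the class is covered by $(Ct)^C$ balls of radius $n^{-1/2}$ with centers $g_j$ in the class. We bound the variation of $\sum_i\psi_g$ within one ball.

*The mean.* The derivative of $a\mapsto\log(1+(1-\varepsilon)a)-(1-\varepsilon)a$ is at most $|a|/\varepsilon$ in absolute value for $a\ge-1$. Since $P(g-g_j)=0$, we obtain
$$n|P(\psi_g-\psi_{g_j})|\le(M^{-1}+\varepsilon^{-1})\,nP\big[\bar g\,|g-g_j|\big]\le C\sqrt t.$$

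*The fluctuation.* We have $|\psi_g-\psi_{g_j}|\le\varepsilon^{-1}|g-g_j|\mathbf 1_{\bar g\le M}$. Apply (E3) to these differences with
$$\varsigma=\varepsilon^{-1}n^{-1/2},\qquad F=2\varepsilon^{-1}\min(\bar g,M)+\varsigma.$$
Then $F\le C$ and $\|F\|/\varsigma\le C\sqrt t$, so $\mathbb E\mathsf S\le C\log t$. For large $n$, the tail bound in (E3) gives
$$\mathbb P(\mathsf S>\varepsilon t/2)\le\exp\big(-ct\log(t/\log t)\big)\le e^{-2t}.$$
Combining these two estimates with (4), and summing over the centers, proves (3).

**Step 2: A mixture of alternatives close to the null.** Let $L_G$ be the likelihood ratio of the sample under $p_G$ against $p_0$. The inequality $a\log^2a\le(a-1)^2$ and Proposition 2(a) give
$$\mathbb E_G\log L_G=n\,\mathrm{KL}(p_G\|p_0),\qquad\operatorname{Var}_G(\log L_G)\le n\|g_G\|^2\le Cn\,\mathrm{KL}(p_G\|p_0). \tag{5}$$

Fix $0<\kappa<\kappa'<1$ and take the models $p_j$ of Proposition 3. Denote their likelihood ratios by $L_j$ and their sample laws by $\mathbb P_j$. Put $\widetilde L_j=L_j\mathbf 1\{L_j\le e^{\kappa't}\}$. By (5) and Chebyshev's inequality, $\mathbb E_0\widetilde L_j\ge1-C/t$.

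For pairs satisfying the bound in Proposition 3(b), condition (T) gives
$$\mathbb E_0[L_jL_k]\le\big(1+C\,\mathbb E_X[w_jw_k]\big)^n\le e^{C/t}.$$
Every pair satisfies $\mathbb E_0[\widetilde L_j\widetilde L_k]\le e^{\kappa't}$. Hence
$$\mathbb E_0\Big(\frac1N\sum_j\widetilde L_j\Big)^2\le e^{C/t}+\frac{t^Ce^{\kappa't}}{N}\longrightarrow1.$$
So $N^{-1}\sum_j\widetilde L_j\to1$ in $L^2(\mathbb P_0)$, and therefore $N^{-1}\sum_jL_j\to1$ in $L^1(\mathbb P_0)$. Equivalently,
$$\Big\|\frac1N\sum_{j=1}^N\mathbb P_j-\mathbb P_0\Big\|_{\mathrm{TV}}\longrightarrow0. \tag{6}$$

**Step 3: Lower bound.** By (5), we have $\Lambda_n\ge\log L_j\ge(\kappa-\varepsilon)t$ with $\mathbb P_j$-probability at least $1-C/t$, for every $j$. By (6), the event $\{\Lambda_n\ge(\kappa-\varepsilon)t\}$ has $\mathbb P_0$-probability tending to one. Since $\kappa<1$ and $\varepsilon>0$ are arbitrary, the theorem follows. ∎

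### A.4 Proof of Theorem 4

The size in (a) tends to zero by Theorem 3. For $G\in\Xi_n(1+\varepsilon)$, the inequality $\Lambda_n\ge\log L_G$, together with (5) and Chebyshev's inequality, bounds the type II error by $C/(\varepsilon^2t)$. Part (b) follows from (6) with $\kappa=1-\varepsilon$. ∎

## Appendix B. Proofs of the Auxiliary Results

### B.1 Convex Geometry

For $x\in\mathcal X$, let $v(x)$ be the least volume of a cap containing $x$. Define
$$B_x=\{b:x\pm b\in\mathcal X\},\qquad u(x)=|B_x|,\qquad W(s)=|\{v\le s\}|.$$
The set $x+B_x$ is the Macbeath region of $x$. We use the following results from [18]. For (G3) in this form, see [19, Theorem 2.5 and (2.2)].

- **(G1)** $u\asymp v$ on $\mathcal X$.
- **(G2)** The expected volume of $\mathcal X\setminus\operatorname{conv}\{U_1,\ldots,U_j\}$ is $\asymp W(1/j)$.
- **(G3)** For $0<s\le1$ there are $N(s)\asymp W(s)/s$ caps $K_{s,i}$ such that every cap of volume at most $s$ lies in one of them. They contain pairwise disjoint sets $K'_{s,i}$, and $|K'_{s,i}|\asymp|K_{s,i}|\asymp s$.

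The cited covering theorem concerns $s\le(2d)^{-2d}$. For larger $s$, take the single cap $\mathcal X$. For $d=1$, all three facts are elementary.

Put $T(a)=\int_{\mathcal X}\min(a,1/u(x))\,dx$. By (G1), $T(a)\asymp\int_0^aW(1/j)\,dj$. Since $W$ is monotone, (G2) and (G3) give
$$R_n\asymp T(n)\asymp\sum_{k\geq0:\,2^k\le n}N(2^{-k}). \tag{7}$$

For an affine function $\ell_*(x)=\beta_*^\top x+\tau_*$, let
$$S_x=\big\{b\in B_x:\ |\beta_*^\top b|\le(1+|\ell_*(x)|)/2\big\}.$$

**Lemma 1.** *Let $\gamma=1/(2d)$. For all $a,\lambda\ge1$, and uniformly in $\ell_*$:*

*(a) $T(\lambda a)\le C\lambda^{1-\gamma}T(a)$;*

*(b) $\int_{\mathcal X}\min(a,1/|S_x|)\,dx\le CT(a)\log(ea)$.*

**Proof.** (a) A point $x$ with $v(x)\le s/\lambda$ lies in some cap $K=K_{s,i}$. By John's theorem, $K\supset x_K+Q$ for some point $x_K$ and some symmetric ellipsoid $Q$ with $|Q|\ge d^{-d}|K|$. If $x\in x_K+(1-\alpha)(K-x_K)$, then $x+\alpha Q\subset K$, so $u(x)\ge c\alpha^ds$.

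Take $\alpha=C\lambda^{-1/d}$ with $C$ large, and suppose $\alpha<1$. By (G1), $x$ then lies outside this homothet, whose complement in $K$ has volume at most $d\alpha|K|$. Summing over $i$ gives
$$W(s/\lambda)\le C\lambda^{-1/d}W(s).$$
This bound is trivial when $\alpha\geq1$. It follows that
$$\int_a^{\lambda a}W(1/j)\,dj\le C\lambda^{1-\gamma}\,aW(1/a)\le C\lambda^{1-\gamma}T(a),$$
which proves (a).

(b) We may assume $\beta_*\ne0$. Convexity gives
$$y\in x+\tfrac12B_x\quad\Longrightarrow\quad\tfrac12B_x\subset B_y\subset\tfrac32B_x. \tag{8}$$
Indeed, write $y=x+b_0/2$ with $b_0\in B_x$. Then $y\pm b/2=\frac12(x+b_0)+\frac12(x\pm b)$ and $x\pm\frac23b=\frac23(y\pm b)+\frac13(x-b_0)$.

Fix an interior point $x$ and put $\omega=\max_{b\in B_x}\beta_*^\top b$. For $b$ uniform in $B_x$, the variable $\beta_*^\top b/\omega$ has an even density on $[-1,1]$. This density is nonincreasing on $[0,1]$ by Brunn's theorem. It is at most $d/2$, because $B_x$ contains a double cone over its central section.

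For $y\in x+\frac12B_x$, (8) gives $S_y\supset\frac12\{b\in B_x:|\beta_*^\top b|\le|\ell_*(y)|\}$. The monotonicity of the density then yields
$$|S_y|\ge2^{-d}u(x)\min\big(1,|\ell_*(y)|/\omega\big).$$
By the upper bound on the density, the fraction of $y\in x+\frac12B_x$ with $|S_y|\le s$ is at most $C\min(1,s/u(x))$.

Next, (8) shows that every $x\in y+\frac14B_y$ satisfies $y\in x+\frac12B_x$ and $u(x)\le(3/2)^du(y)$. Hence, for every interior point $y$,
$$\int\mathbf 1\{y\in x+\tfrac12B_x\}\,\frac{dx}{u(x)}\ge6^{-d}.$$
Fubini's theorem now gives
$$|\{y:|S_y|\le s\}|\le C\int_{\mathcal X}\min(1,s/u(x))\,dx=Cs\,T(1/s).$$
The integral in (b) is therefore at most $1+C\int_1^aT(j)j^{-1}dj\le CT(a)\log(ea)$. ∎

### B.2 Proof of Proposition 1

Define the local envelope
$$\mathcal E_{p_*,\delta}(x,z)=\sup_{p\in\mathcal B(p_*,\delta)}\big|\sqrt{p(z|x)}-\sqrt{p_*(z|x)}\big|.$$
In this proof, $\|\cdot\|_2$ refers to the product of the law of $X$ and Lebesgue measure. We first show that, uniformly in $p_*$,
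$$\|\mathcal E_{p_*,\delta}\|_2^2\le C\delta^2\,T(\delta^{-2})\log^C(e/\delta),\qquad0<\delta\le1. \tag{9}$$

Let $k=\lceil k_0+\log(1/\delta)\rceil$, where $k_0$ is a large constant. Since $\bar f$ has Gaussian tails, $\int_{|z|>k}\bar f\le e^{-2k}$. Define $S_x$ using the logit $\ell_*$ of the gate of $p_*$. If $p_*=p_0$, put $S_x=B_x$.

**Step 1: A bound at each input.** Fix an interior point $x$, a vector $b\in S_x$, and $p_G\in\mathcal B(p_*,\delta)$. We claim that
$$H_x^2(p_G,p_*)\le Ck^6\int_{ck^{-6}\le|\zeta|\le1}H^2_{x+\zeta b}(p_G,p_*)\,d\zeta+Ck^2e^{-2k}. \tag{10}$$

*An inequality for holomorphic functions.* Let $\Psi$ be a Hilbert-space-valued holomorphic function on the disc $|\zeta|\le r$, with norm at most $4$. Put $\alpha=1/(2(k+1)^2)$, and let $J$ be either of the intervals $\pm[\alpha r/3,r/3]$. Then
$$\|\Psi(0)\|^2\le Ck^2\Big(\frac1r\int_J\|\Psi\|^2+e^{-2k}\Big). \tag{11}$$
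To see this, replace $\Psi$ by its Taylor polynomial of degree $k$. On $|\zeta|\le r/3$, the error is at most $2\cdot3^{-k}$. For any polynomial $\Pi$ of degree $k$, the Legendre expansion gives $\sup_{[0,1]}\|\Pi\|^2\le(k+1)^2\int_0^1\|\Pi\|^2$. So $[0,\alpha]$ carries at most half of this integral, and rescaling gives (11).

*Tame gates.* Call a function $\omega(\zeta)$ *$r$-tame* if it is identically $0$, identically $1$, or of the form $\sigma(a_0+a_1\zeta)$ with $|a_1|r\le1/100$. For $\theta\in\Theta$, put
$$\Psi_{\omega,\theta}(\zeta)=\Big[(1-\omega(\zeta))\varphi+\omega(\zeta)f_\theta(\cdot|x+\zeta b)\mathbf 1_{[-k,k]}\Big]^{1/2}\in L^2(\mathbb R).$$
Let $r_1=c_0/k$, where $c_0\le1/300$ is a small constant. Suppose that $r\le r_1$ and that $\omega$ is $r$-tame. For complex $|\zeta|\le r$, analyticity gives $|m(x+\zeta b,\eta)-m(x,\eta)|\le Cr$. On $[-k,k]$, the Gaussian exponent therefore changes by at most $1/100$. Each summand in the bracket thus equals its value at $\zeta=0$ times a number within $1/2$ of $1$. It follows that $\Psi_{\omega,\theta}$ is holomorphic on the disc, with norm at most $2$.

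For real $\zeta$, truncating $f_\theta$ to $[-k,k]$ changes the square root of the density by at most $e^{-k}$ in $L^2$. Changing the gate by at most $e^{-2k}$ changes it by at most $\sqrt2e^{-k}$. Both errors are absorbed by the last term of (11).

*The gate of $p_*$.* If $|\ell_*(x)|\le5k$, then $|\beta_*^\top b|\le3k$, so this gate is $r_1$-tame along the line $x+\zeta b$. Otherwise $|\ell_*(x+\zeta b)|\ge2k$ for $\zeta\in[-1,1]$, so the gate is within $e^{-2k}$ of the constant $0$ or $1$ there. In both cases, and trivially for $p_0$, we may replace it by an $r_1$-tame gate $\omega_*$.

*The gate of $p_G$.* Write it along the line as $\sigma(a_0+a_1\zeta)$. We apply (11) to $\Psi=\Psi_{\omega,\theta}-\Psi_{\omega_*,\theta_*}$ in three cases.

1. Suppose $|a_0|\ge2k$. On one closed half-line starting at $0$, the gate is within $e^{-2k}$ of a constant $\omega\in\{0,1\}$. Use $r=r_1$ and the interval $J$ on that side.

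2. Suppose $|a_0|<2k$ and $|a_1|\alpha r_1/3\ge4k$. With $r=r_1$, the gate is within $e^{-2k}$ of $0$ on one interval $J$, and within $e^{-2k}$ of $1$ on the other. Two applications of (11) bound both $H_x^2(\varphi,p_*)$ and $H_x^2(f_\theta,p_*)$ by the right side of (10). Convexity of the squared Hellinger distance gives the same bound for their mixture $p_G(\cdot|x)$.

3. In the remaining case, $|a_1|\le Ck^4$. The gate is then itself $r$-tame for $r=ck^{-4}\le r_1$.

In every case, $r\ge ck^{-4}$ and $J\subset\{ck^{-6}\le|\zeta|\le1\}$. This proves (10).

Now average (10) over $b\in S_x$. A change of variables gives $\int_{S_x}H^2_{x+\zeta b}\,db\le C|\zeta|^{-d}\delta^2$. Also $H_x^2\le2$ and $e^{-2k}\le\delta^2\le\delta^2/|S_x|$. Therefore
$$\sup_{p\in\mathcal B(p_*,\delta)}H_x^2(p,p_*)+e^{-2k}\le Ck^C\min\big(1,\delta^2/|S_x|\big)=:A(x). \tag{12}$$

**Step 2: An envelope in the response.** Fix $x$ and put $\rho_z(a)=a^2/(p_*(z|x)+|a|)$, with $0/0=0$. This function of $a$ is even, convex and $1$-Lipschitz. It satisfies $\rho_z(\lambda a)\le\lambda^2\rho_z(a)$ for $\lambda\ge1$, and
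$$\tfrac14\rho_z(p-p_*)\le(\sqrt p-\sqrt{p_*})^2\le2\rho_z(p-p_*).$$

Let $V\subset L^1(\mathbb R)$ be spanned by $\varphi$, by $p_*(\cdot|x)$, and by the functions $z^j\mathbf 1_{[-k,k]}$ with $j\le Ck^2$. Each $f_\theta(\cdot|x)$ is entire and bounded by $e^{Ck^2}$ on the disc of radius $3k$. By Taylor expansion, it differs from an element of $V$ by at most
$$e(z)=e^{-3k}\mathbf 1_{|z|\le k}+\bar f(z)\mathbf 1_{|z|>k},\qquad\text{where }\int e(z)\,dz\le Ce^{-2k}.$$
By (12), for each $p\in\mathcal B(p_*,\delta)$ the difference $p-p_*$ is within $e(z)$ of an element of
$$\mathcal K=\Big\{\phi\in V:\int\rho_z(\phi(z))\,dz\le CA(x)\Big\}.$$

The set $\mathcal K$ is closed, convex and symmetric. It contains a neighborhood of $0$ in $V$ and contains no ray, so it is a convex body. Let $D=\dim V\le Ck^2$, and choose $\phi_1,\ldots,\phi_D\in\mathcal K$ with determinant of maximal absolute value. By Cramer's rule, every element of $\mathcal K$ has coordinates in $[-1,1]$ in this basis. Hence $|p-p_*|\le\sum_j|\phi_j|+e$ almost everywhere.

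Since $\rho_z(\sum_j|\phi_j|)\le D\sum_j\rho_z(\phi_j)$, we obtain
$$\int\mathcal E_{p_*,\delta}(x,z)^2\,dz\le CD^2A(x).$$
Integrating in $x$ and applying Lemma 1(b) proves (9).

**Step 3: From envelopes to brackets.** Put $Q_n=CR_n(\log n)^C$. By (1), $\log Q_n\le C\log R_n$. Combining (9), (7) and Lemma 1(a) gives
$$\|\mathcal E_{p_*,\delta}\|_2^2\le\frac{Q_n}{n}\max\big\{n\delta^2,(n\delta^2)^{\gamma/2}\big\}\qquad\text{for all }\delta>0. \tag{13}$$
For $y=n\delta^2<1$, we used $y^\gamma\log^C(e/y)\le Cy^{\gamma/2}$. For $\delta>1$, we used $\mathcal E_{p_*,\delta}^2\le\varphi+\bar f$.

Given $r\le\epsilon$, put $y_0=nr^2/(4Q_n)$, and define $\delta$ by $n\delta^2=\min(y_0,y_0^{2/\gamma})$. The bound (13) holds at *every* center $p_G$, and it gives $\|\mathcal E_{p_G,\delta}\|_2\le r/2$. So each ball $\mathcal B(p_G,\delta)$ lies in a single bracket of size at most $r$, whose square-root endpoints are $(\sqrt{p_G}\pm\mathcal E_{p_G,\delta})_+$.

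Since $n\epsilon^2\ge1$, (13) also gives $\|\mathcal E_{p_*,\epsilon}\|_2^2\le Q_n\epsilon^2$. By (E1), the ball $\mathcal B(p_*,\epsilon)$ is covered by $(CQ_n\epsilon^2/\delta^2)^C$ balls $\mathcal B(p_G,\delta)$. Finally,
$$\epsilon^2/\delta^2\le(4Q_n\epsilon^2/r^2)^{2/\gamma}.$$
Taking logarithms proves the proposition. None of the constants depends on $\varphi$. ∎

### B.3 Proof of Proposition 2

We need a Remez-type inequality that is uniform over the expert parameters. Its proof is the classical Bautin ideal argument; see [24].

**Lemma 2.** *For all $x,x'\in\mathcal X$, $(\eta,\nu)\in\Theta$ and $a\in(0,1]$, the function $\mu(\zeta)=m(x+\zeta(x'-x),\eta)$ satisfies*
$$\max_{[0,1]}\mu^2\le Ca^{-C}\int_{a/2}^a\mu^2.$$
*Moreover, every convex body $D\subset\mathcal X$ satisfies $\max_Dm(\cdot,\eta)^2\le C|D|^{-1}\int_Dm(x,\eta)^2dx$.*

**Proof.** Expand $m(y+\zeta b,\eta)=\sum_ja_j(\xi)\zeta^j$. Here $\xi=(y,b,\eta)$ ranges over a compact set, with $y\in\mathcal X$ and $b\in\mathcal X-\mathcal X$.

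Fix $\xi_0$. The ring of analytic germs at $\xi_0$ is Noetherian, so finitely many coefficients $a_0,\ldots,a_J$ generate the ideal of all the $a_j$. Ideals of convergent power series are closed in the Krull topology. Hence $\zeta^{-J-1}\sum_{j>J}a_j\zeta^j$ lies in the ideal generated by $a_0,\ldots,a_J$ among germs in $(\zeta,\xi)$. Near $(0,\xi_0)$, this gives
$$\Big|\sum_{j>J}a_j(\xi)\zeta^j\Big|\le C|\zeta|^{J+1}\max_{j\le J}|a_j(\xi)|.$$
For $|\zeta|\le3r$ and small $r$, the right side is at most $Cr\max_{j\le J}|a_j|r^j$. Equivalence of norms on polynomials of degree $J$ then yields
$$\max_{|\zeta|\le3r}m(y+\zeta b,\eta)^2\le\frac Cr\int_{-r}^rm(y+\zeta b,\eta)^2d\zeta\qquad\text{for }r\le r_0.$$
By compactness, $C$ and $r_0$ can be chosen independently of $\xi$.

Thus, for any interval $I\subset[0,1]$ of length at most $2r_0$, the maximum of $\mu^2$ on the tripled interval is at most $C$ times its average on $I$. Start from a subinterval of $[a/2,a]$ of length $\min(a/2,2r_0)$. After $O(1+\log(1/a))$ applications we cover $[0,1]$, which proves the first claim.

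For the second claim, let $x$ maximize $m^2$ on $D$, take $a=1$, and integrate the first claim over $x'\in D$. For $\zeta\in[1/2,1]$, the map $x'\mapsto x+\zeta(x'-x)$ sends $D$ into $D$ with Jacobian at least $2^{-d}$. ∎

**Proof of Proposition 2(a).** If $\varphi$ is not Gaussian, put $\Delta_\theta(x)=1$. If it is Gaussian, put $\Delta_\theta(x)=(m(x,\eta)^2+(\nu-\nu_0)^2)^{1/2}$. In both cases there is $F\in L^2(\varphi)$ such that
$$|f_\theta(z|x)/\varphi(z)-1|\le\Delta_\theta(x)F(z),\qquad\int|f_\theta(z|x)-\varphi(z)|\,dz\ge c\,\Delta_\theta(x). \tag{14}$$
In the non-Gaussian case, take $F=1+\bar f/\varphi$ and use compactness for the second inequality. In the Gaussian case, the first inequality follows from the mean value theorem, since all variances involved lie in a compact subset of $(0,2\nu_0)$. The second follows from compactness and the linear independence of $\partial_\mu f$ and $\partial_\nu f$ at $(0,\nu_0)$.

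Since $p_G-\varphi=w(f_\theta-\varphi)$, (14) gives
$$c\,\mathbb E_X[w^2\Delta_\theta^2]\le H^2(p_G,p_0)\le\mathrm{KL}(p_G\|p_0)\le\|g_G\|^2\le C\,\mathbb E_X[w^2\Delta_\theta^2]. \tag{15}$$
Under (N), we have $\Delta_{\theta_1}\asymp1$, which proves the last assertion. ∎

**Proof of Proposition 2(b).** Write $w=\sigma(\ell)$, and let $x_0$ maximize $\ell$ on $\mathcal X$. Define
$$\ell_c=\min(\ell(x_0),0)-1,\qquad D=\{x\in\mathcal X:\ell(x)\ge\ell_c\},\qquad\lambda(x)=\max\Big(1,\frac{\ell(x_0)-\ell(x)}{\ell(x_0)-\ell_c}\Big).$$
The set $D$ is a cap, possibly all of $\mathcal X$. Since $\ell(x_0)-\ell_c\ge1$, we have
$$w\ge\tfrac12e^{\ell_c}\ \text{on }D,\qquad w(x)\le e^{\ell_c+2-\lambda(x)},\qquad x_0+\frac{x-x_0}{\lambda(x)}\in D. \tag{16}$$

Let $s$ be the smallest number of the form $2^{-j}$ in $[1/n,1]$ with $s\ge|D|$. Choose $i$ with $D\subset K:=K_{s,i}$, and assign $G$ to the cell $(s,i)$. By (7), there are at most $CR_n$ cells.

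Fix a point $x_K\in K$. Let $r_K(x)$ be the length of $x-x_K$ in the norm whose unit ball is $K-K$. By (16), $r_K\le1+\lambda$ on $\mathcal X$. The Rogers–Shephard inequality $|K-K|\le4^d|K|$ gives $\int e^{-r_K}dx\le Cs$.

If $s<2/n$, then (14) and (16) give $|g_G|\le Ce^{-r_K(x)}F(z)$. This function has expectation at most $C/n$, so the cell is of type II.

If $s\ge2/n$, then $|D|>s/2$. Apply Lemma 2 to the segment from $x_0$ to $x$ with $a=1/\lambda(x)$, and then to $D$. This gives
$$\Delta_\theta(x)^2\le C\lambda(x)^C\max_D\Delta_\theta^2\le\frac{C\lambda(x)^C}{s}\int_D\Delta_\theta^2.$$
By (15) and (16), $\|g_G\|^2\ge ce^{2\ell_c}\int_D\Delta_\theta^2$. Therefore
$$|g_G(x,z)|\le w(x)\Delta_\theta(x)F(z)\le\|g_G\|\cdot Cs^{-1/2}e^{-r_K(x)/2}F(z).$$
The last factor depends only on the cell and has bounded $L^2(P)$ norm. The cell is thus of type I. ∎

### B.4 Proof of Proposition 3

**Step 1: Choice of caps.** List as $K_1,\ldots,K_N$ all the caps $K_{s,i}$ with $s$ a power of $1/2$ and $t^2/n\le s\le s_1$. Here $s_1$ is a constant so small that these caps are proper subsets of $\mathcal X$. The summands in Definition 1 are nonincreasing, so $R_j/j$ is nonincreasing. By (7),
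$$N\ge cR_{\lfloor n/t^2\rfloor}-C\ge ce^t/t^2.$$

Write $K_j=\{x\in\mathcal X:\lambda_j(x)\le1\}$, where $\lambda_j$ is affine and has minimum $0$ on $\mathcal X$, attained at $x_j$. For $a\ge1$, convexity gives
$$K_j^a:=\{x\in\mathcal X:\lambda_j(x)\le a\}\subset x_j+a(K_j-x_j).$$
Put $v_j=|K_j|$ and $e_j=v_j^{-1/2}e^{-\lambda_j}$. Since $|K_j^a|\le a^dv_j$, integration over $\mathcal X$ gives
$$\int e_j^2\asymp1,\qquad\int e_j\le Cv_j^{1/2},\qquad\int_{\lambda_j>a}e_j^2\le Ce^{-a}. \tag{17}$$

**Step 2: Each cap has few neighbors.** Suppose that $\int e_je_k\ge t^{-2}$. Since $e_j\le v_j^{-1/2}$ and $e_k\le v_k^{-1/2}$, (17) implies
$$ct^{-4}\le v_k/v_j\le Ct^4. \tag{18}$$
Take $a=6\log t$ and $I=K_j^a\cap K_k^a$. By (17) and the Cauchy–Schwarz inequality, the complement of $I$ contributes at most $Ct^{-3}$ to $\int e_je_k$. Hence, for large $n$,
$$|I|\ge\tfrac12t^{-2}\sqrt{v_jv_k}\ge t^{-5}|K_k^a|.$$

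Any convex bodies $I\subset A$ satisfy $A-A\subset C(|A|/|I|)(I-I)$. To see this, use John's theorem to place $I$ between the centered balls of radii $1$ and $d$. The convex hull of the unit ball and a point $y\in A$ has volume at least $c\|y\|$. Thus $\|y\|\le C|A|\le C|A|/|I|$, which gives the inclusion.

Applying this with $A=K_k^a$ gives $K_k^a-K_k^a\subset Ct^5a(K_j-K_j)$. Since $K_k^a$ meets $K_j^a$, we conclude that
$$K_k\subset x_j+t^6(K_j-K_j).$$
The set on the right has volume at most $Ct^{6d}v_j$. By (18), the cap $K_k$ belongs to one of $O(\log t)$ levels $s$. At each such level, the sets $K'_{s,i}$ are disjoint and have volume at least $ct^{-4}v_j$. So for large $n$, at most $t^{6d+5}$ indices $k$ satisfy $\int e_je_k\ge t^{-2}$.

**Step 3: Choice of gates.** Let $w_j=\sigma(\tau_j-\lambda_j)$ with $\tau_j\le0$. Then $w_j\asymp e^{\tau_j}v_j^{1/2}e_j$, and Proposition 2(a) gives $\mathrm{KL}(p_j\|p_0)\asymp e^{2\tau_j}v_j$.

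This divergence is continuous in $\tau_j$ by dominated convergence. It tends to $0$ as $\tau_j\to-\infty$, and at $\tau_j=0$ it is at least $ct^2/n>\kappa t/n$. We may therefore choose $\tau_j$ so that (a) holds.

With this choice, $w_j\asymp\sqrt{t/n}\,e_j$. Hence $n\,\mathbb E_X[w_jw_k]\le Ct\int e_je_k$, and Step 2 gives (b). ∎
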